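# Three-Battlefield Colonel Blotto with Private Values Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of Bayesian equilibrium in the continuous Colonel Blotto game with its standard winner-take-all payoff. We prove that computing a Bayesian Nash equilibrium to inverse-polynomial accuracy is PPAD-complete with two players, three battlefields, equal known budgets, and independent private values that all lie in $[1,1+\eta]$, for any fixed $0<\eta\le 1/100$. With two battlefields the game has dominant strategies, and with public values in this range it has an explicit solution. The reduction encodes a bimatrix game in the shadow prices that different types attach to their budgets. It rests on a stability lemma for additive functions on the budget simplex, which forces the marginals of every approximate equilibrium of our instances to be nearly piecewise linear. Because payoffs are discontinuous, membership requires an existence theorem. We prove one by showing that the probability of a near tie contracts from scale to scale. Some restriction on values is necessary: a symmetric game with two types has no $\varepsilon$-equilibrium for $\varepsilon<1/144$.

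## 1 Introduction

In the original Colonel Blotto game [Borel, 1921], two players split equal budgets across three equally valuable battlefields, and each battlefield goes to the higher bid. The game has an elementary solution in which every bid is uniformly distributed [Gross and Wagner, 1950]. Now let each player privately learn what the battlefields are worth to her, with every value still within one percent of 1. Can an equilibrium still be found efficiently? We show that this problem is as hard as finding a Nash equilibrium of an arbitrary bimatrix game.

Zhang et al. [2026] showed that, under winner-take-all payoffs, the opponent's battlefield marginals determine every interim payoff and can be learned from samples. They proved PPAD-hardness of Bayesian Nash equilibrium (BNE) for a regularized bilinear payoff, and they left the canonical contest payoffs open. We settle the winner-take-all case. The first obstacle is that there may be no equilibrium to compute.

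**Example 1 (No approximate equilibrium).** Both budgets are 1. Independently, each player has values $(0,0,1)$ with probability $2/3$ and $(2,1,0)$ with probability $1/3$. The first type puts everything on battlefield 3. The second type wants to play $(1-s,s,0)$ with $s>0$, to beat the first type on battlefield 2. It also wants $s$ to be smaller than its counterpart's, to win battlefield 1. The two players thus compete to name the smallest positive number (Proposition 1).

**Contributions.** Table 1 lists the results. **Existence** (Section 3): when values lie in $[1,1.01]$, an exact BNE exists and approximating one is in PPAD. **Marginals** (Section 4): a type that is nearly indifferent over a small region forces the opponent's marginals to be nearly affine there. **Hardness** (Section 5): approximation is PPAD-hard, however narrow the fixed range of values.

Table 1: Main results and the structure each uses. All concern two players, three battlefields and equal budgets.

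| Result | Statement | Structure used |
|---|---|---|
| Thm. 1 | Approximate BNE is PPAD-complete | Theorems 2 and 3 |
| Prop. 1 | Approximate BNE can fail to exist | Two types, unrestricted values |
| Thm. 2 | Existence and PPAD membership | Independent values in $[1,1.01]$ |
| Lems. 1–3 | Stability and mixability of marginals | Exact-budget simplex |
| Thm. 3 | Every bimatrix game embeds | Growing type sets, values tending to 1 |

**Why nearly equal values.** This regime removes the usual tools of a reduction. Since types are independent, all types of a player face the same three marginals, so the prior cannot define an interaction graph. There is no bid grid, no private budget and no freedom in the contest rule. The whole instance lies in two distributions on a small cube in $\mathbb R^3$.

**Related work.** Equilibria of private-value Blotto games are known for special priors [Adamo and Matros, 2009, Kovenock and Roberson, 2011, Ewerhart and Kovenock, 2021]. For the continuous game with complete information, Bichler and Ghosh [2026b] give an FPTAS under common values. Public player-specific values are tractable when they are balanced, as ours are: one couples the General Lotto marginals of Kovenock and Roberson [2021] using joint mixability [Wang and Wang, 2016, Perchet et al., 2022, Bichler and Ghosh, 2026b].

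The closest lower bounds concern integer bids and complete information. Bichler and Ghosh [2026a] treat many players. Pollatos and Kontogiannis [2026] treat five players, and two players with richer battlefield payoffs. Bichler and Ghosh [2026c] treat two winner-take-all players on a growing number of battlefields. Such results do not transfer directly to continuous bids, since equilibria on arbitrarily fine grids can stay far from continuous equilibrium [Bichler and Ghosh, 2026b, Proposition 5.2]. Nonexistence in a Blotto game with a head start is due to Sion and Wolfe [1957].

Several ingredients have precedents. Lemma 1 is a stable, one-sided form of the affine gauge of Zhang et al. [2026, Proposition 3]. Lemma 4 uses the reversal trick of McGarvey [1953]. Normalizing strategies through a dominant matching-pennies interaction is standard [Daskalakis et al., 2009, Chen et al., 2009]. Budget multipliers also carry the computation in the hardness proof for second-price pacing [Chen et al., 2021].

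## 2 The equilibrium problem

### 2.1 Continuous Blotto with private values

Both players have budget $B>0$, whose size is immaterial. An allocation is a nonnegative point of the *budget plane* $\{x\in\mathbb R^3:x_1+x_2+x_3=B\}$. Each player has finitely many types of positive probability, and the two players' types are independent. Type $t$ has values $v^t\in\mathbb R^3_+$. The higher bid wins a battlefield, and ties are split equally.

A strategy assigns a distribution over allocations to each type. Let $X$ and $Y$ be the resulting allocations of players 1 and 2, and put
$$F_k(x)=\mathbb P(X_k<x)+\tfrac12\mathbb P(X_k=x),\qquad G_k(x)=\mathbb P(Y_k<x)+\tfrac12\mathbb P(Y_k=x).$$
For every strategy pair,
$$\mathbb E\,G_k(X_k)+\mathbb E\,F_k(Y_k)=1.\tag{1}$$
Type $t$ of player 1 earns $U_t(x)=\sum_kv^t_kG_k(x_k)$ from allocation $x$. Write $u_t=\sup_xU_t(x)$. Her *regret* is $\mathbb E[u_t-U_t(X)]$, and player 2's is defined symmetrically. An *$\varepsilon$-BNE* is a pair with both regrets at most $\varepsilon$. This ex-ante condition is weaker than the type-by-type one, so our lower bound covers both.

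### 2.2 The computation problem

**Definition 1.** An instance of $\mathrm{Blotto}(\eta)$ lists rational type probabilities, rational values in $[1,1+\eta]$, and $1/\varepsilon$ in unary. A solution is a rational, finitely supported $\varepsilon$-BNE.

Deviations range over all real allocations. They can be checked in polynomial time by enumerating their positions relative to the opponent's bids.

**Theorem 1 (PPAD-completeness).** *For every fixed $0<\eta\le1/100$, $\mathrm{Blotto}(\eta)$ is PPAD-complete.*

*Proof.* Combine Theorems 2 and 3. □

Three battlefields are the minimum. With two, a player's winning shares on the two battlefields always sum to one, so putting everything on the more valuable one is dominant.

**Proposition 1 (Nonexistence).** *The game of Example 1 has no $\varepsilon$-BNE for $\varepsilon<1/144$.*

*Proof.* Consider an $\varepsilon$-BNE. Switching the first type to the allocation $(0,0,1)$ never hurts it. If both players have the first type and at least one plays something else, the gains from the two switches sum to at least $1/2$. Hence each first type plays something else with probability at most $9\varepsilon$.

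Let $z_i$ be the probability that player $i$'s second type bids zero on battlefield 2. By playing $(1-s,s,0)$ with $s\downarrow0$, that type approaches a payoff of at least $2(1-9\varepsilon)+(2-z_{3-i})/3$. In the given profile, the opponent's first type contributes at most $2-z_i/3+3\varepsilon$ to its payoff. Meetings between second types contribute exactly 1 to the sum of the two payoffs. The regrets of the second types therefore sum to at least $1/3-42\varepsilon$. Thus $(1/3-42\varepsilon)/3\le2\varepsilon$. □

## 3 Existence and PPAD membership

**Theorem 2 (Existence and membership).** *If all values lie in $[1,1.01]$, an exact BNE exists. Moreover, $\mathrm{Blotto}(1/100)$ is in PPAD.*

*Proof sketch.* Take an equilibrium on a fine grid. A player can give up a near tie on one battlefield to win near ties on the other two. With nearly equal values, this deviation forces the probability of a near tie to shrink by a constant factor whenever the scale is divided by four. Small random perturbations of the bids then leave equilibrium payoffs almost unchanged and remove the advantage of bidding off the grid. Appendix A gives the full proof. □

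**Remark 1 (Constant accuracy).** For fixed $\varepsilon$, rounding the values and merging types leaves a grid game of bounded size, which support enumeration solves in polynomial time. The accuracy in Theorem 1 therefore has to be part of the input.

## 4 Battlefield marginals

**Definition 2 (Cell).** A *cell of size $h$* is a triple of intervals $I_k\subseteq[0,B]$ whose lengths lie in $[h,1.01h]$ and whose midpoints $z_k$ sum to $B$.

To *play* a cell, take vectors $d_k\in\mathbb R^3$ with $\sum_kd_k=0$ and $|d_k|=|I_k|/2$. Draw $\Xi$ uniformly from the unit sphere and bid $z_k+\langle d_k,\Xi\rangle$. The bids sum to $B$, and the $k$th is uniform on $I_k$. This is the disc solution of Gross and Wagner [1950].

**Lemma 1 (Stable affine gauge).** *Let $(I_k)$ be a cell of size $h$, and let $f_1,f_2,f_3$ be bounded measurable functions on an interval $D$ containing every $I_k$. Suppose $\sum_kf_k(x_k)\le u$ at all points of $D^3$ on the budget plane, and put $r=u-\sum_k\operatorname{avg}_{I_k}f_k\ge0$. Then there are affine functions $\ell_k$ with a common slope such that $\sum_k\ell_k(x_k)=u$ on the plane and*
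$$\operatorname{avg}_{I_k}|f_k-\ell_k|\le Cr,\qquad f_k\le\ell_k+Cr\ \text{ at all points of $D$ within $h/4$ of }I_k.$$
*Here $C$ is an absolute constant.*

Suppose $\ell$ and $\tilde\ell$ approximate the same function in this sense, on intervals that respectively end and begin at $q$. Each bounds the function from above slightly beyond $q$, so the next lemma applies to $\varphi=\tilde\ell-\ell$.

**Lemma 2 (Gluing).** *Let $\varphi$ be affine. Suppose its positive part on $[q,q+d]$ and its negative part on $[q-d,q]$ have averages at most $r$. Then*
$$\varphi(q+\tfrac d2)\le r,\quad \varphi(q-\tfrac d2)\ge-r,\quad \varphi'\le 2r/d,\quad |\varphi(q)|\le2r+\sqrt{2|\varphi'|dr}.$$

*Proof.* Jensen's inequality gives the first two bounds, and they imply the third. If $|\varphi(q)|=a$, one of the two averages is at least $\min\{a/2,\ a^2/(2|\varphi'|d)\}$. □

**Lemma 3 (Mixability near the uniform law).** *There is an absolute constant $c_0\in(0,1/100)$ with the following property. Let $3/2-c_0\le B\le3/2$. Let $\nu_1,\nu_2,\nu_3$ be measures on $[0,1]$ of common mass $m\le1$, with $\sum_k\int x\,d\nu_k=Bm$. Suppose each dominates $1-c_0$ times Lebesgue measure outside the window $|x-1/2|\le c_0$. For each $k$, fix a finite partition of $[0,1]$ into intervals. Then there is a finitely supported measure on allocations in $[0,1]^3$ whose $k$th marginal agrees with $\nu_k$ on every part. For rational data it can be found by linear programming.*

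Lemmas 1 and 3 are proved in Appendix B.

## 5 Hardness of Bayesian equilibrium

Finding a $1/n$-Nash equilibrium of an $n\times n$ game with payoffs in $[0,1]$ is PPAD-hard [Chen et al., 2009]. Multiply the payoffs by $Q=4n$ and round. It then suffices to find an additive $1$-Nash equilibrium of a game $(A,A')$ with entries in $\{0,\dots,Q\}$.

### 5.1 Encoding a bimatrix game

**Lemma 4 (Battlefield counts).** *In polynomial time one can assign to each row and each column a set of $M$ points $p\in\mathbb Z^3$, with $p_1+p_2+p_3=0$ and polynomially bounded coordinates, such that the following hold.*

(a) *Each set forms a directed cycle in which every step raises $p_1$ by one or raises $p_2$ by one. Apart from these unit differences, any two of the $2nM$ points differ by at least two in every coordinate.*

(b) *Let $N_k(i,j)$ count the pairs $(p,p')$, with $p$ from row $i$ and $p'$ from column $j$, such that $p_k>p'_k$. For constants $C_1,C_2$ and $\omega\ge1$ independent of $(i,j)$,*
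$$N_1=C_1-A_{ij},\qquad N_2=C_2+A'_{ij},\qquad N_1+N_2+N_3=\tfrac32M^2+\omega.$$

*Proof.* Regard the columns as letters $1,\dots,n$ and the rows as letters $n+1,\dots,2n$. Let $H$ have entries in $\{0,\dots,Q\}$, and let $L\ge2n^2Q$ be even. Concatenate $L/2$ blocks, each a permutation of the letters followed by its reverse. Row $i$ then comes after column $j$ in exactly $L^2/2$ pairs of occurrences. For each $(i,j)$, let $H_{ij}$ designated blocks begin with row $i$ and then column $j$, and swap these first two letters. The count becomes $L^2/2+H_{ij}$.

Build word 1 from $H_{ij}=Q-A_{ij}$ with $L_1=2n^2Q$, and word 2 from $H=A'$ with $L_2=L_1+2$. Put $M=L_1+L_2+2$ and $D=20nM$. Letter $c$ receives the following points $(p_1,p_2)$, in cyclic order:

- the junction $(2Mc,\ 2Mc+L_1+1)$;
- for $l=1,\dots,L_2$, the point $(2Mc+l,\ D(2nL_1+s))$, where $s$ is the position of its $l$th occurrence in word 2;
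- the junction $(2Mc+L_2+1,\ 2Mc)$;
- for $l=1,\dots,L_1$, the point $(Ds,\ 2Mc+l)$, where $s$ is the position of its $l$th occurrence in word 1.

In decreasing order of $p_3$, the junctions come first, ordered by letter, followed by word 1 and then word 2. The two junctions of a letter differ by two in $p_3$, and (a) follows. Counting pairs gives
$$\begin{aligned}N_1&=L_1^2/2+Q-A_{ij}+L_1(L_2+2)+(L_2+2)^2,\\ N_2&=L_2^2/2+A'_{ij}+L_2(L_1+2)+(L_1+2)^2,\\ N_3&=L_1^2/2-Q+A_{ij}+L_2^2/2-A'_{ij}+L_1L_2+2(L_1+L_2).\end{aligned}$$
Hence (b) holds with $\omega=(L_1^2+L_2^2)/2+2(L_1+L_2)+2$. □

### 5.2 The Blotto instance

Choose $h$ so that $1/h$ is a polynomially bounded odd integer and $h(|p_k|+1)\le c_0/2$ for all the points. Let $\theta>0$ be a small rational number, and set
$$\delta=\theta^4,\qquad\varepsilon=\delta^3.$$
The symbols $O^*(\cdot)$ and $\lesssim$ hide factors that are polynomial in $n$ and **independent of $\theta$**. We choose $\theta$ last, as a sufficiently small inverse polynomial.

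**Base game.** Put $v=(\frac1{1-\theta},1,1)$, $w=(1,\frac1{1-\theta},1)$ and $B=(3-\theta)/2$. Define the affine functions
$$F^0_k(x)=1-\frac{1-x}{w_k},\qquad G^0_k(x)=1-\frac{1-x}{v_k}.\tag{2}$$
On $[0,1]$ they are distribution functions, and the means in each triple sum to $B$. They are the Lotto equilibrium marginals for public values $v$ and $w$. Both $F_2^0$ and $G_1^0$ have an atom of mass $\theta$ at zero.

We now describe player 1. Player 2 is built in the same way from the columns, with $v,w$ exchanged and $F,G$ exchanged. Her objects carry primes.

**Pieces.** Each row point $p$ gives a *coded cell*. Its intervals have lengths $w_kh$, and their midpoints are $z_k=\frac12+w_khp_k$ for $k=1,2$ and $z_3=B-z_1-z_2$. Thus $z_k=\frac12+hp_k+O(\theta)$ for every $k$.

All coded intervals of both players lie in the window of Lemma 3 and are ordered as their integer coordinates. Two of them abut at the unit differences of Lemma 4(a), and are otherwise at least $h/2$ apart. Let $S_{ik}$ be the union of row $i$'s intervals on battlefield $k$. The components of $[0,1]\setminus\bigcup_iS_{ik}$ are *gaps*, and the first and last are *outer gaps*. Player 1's coded intervals and gaps are her *pieces*.

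**Values.** On a piece of battlefield $k$, let $e_k$ be twice the number of components of $\bigcup_iS_{ik}$ that begin at or before the left end of the piece. Extend $e_k$ as a constant beyond 1, and put
$$V_k=\frac{v_k}{1-\delta e_k},\qquad E_k(x)=\int_0^xe_k.$$
Each type will be attached to one piece on each battlefield, and its $k$th value is the value of $V_k$ there. All values lie in $[1,1+2\theta]$.

**Target marginals.** Put
$$\xi_i=\sum_k\Big(\int_0^1E'_k-\operatorname{avg}_{S_{ik}}E'_k\Big)+\frac{h\omega}M.\tag{3}$$
For player 2 the last term is $-h\omega/M$. Let $\xi$ be a continuous piecewise linear function that equals $\xi_i$ on $S_{i3}$, vanishes outside $(0,1)$, has integral zero, and has Lipschitz constant $O^*(1)$. To obtain it, interpolate across the gaps and add a tent in an outer gap. Set $F^*_k=F^0_k$ for $k=1,2$ and $F_3^*=F_3^0+\delta\xi$. The means still sum to $B$.

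**Prior.** We define the types together with a *reference strategy* $X^*$, under which each type bids inside its own pieces.

1. *Coded types.* Each coded cell is played by a type of probability $h$. These types supply exactly the density of $F_k^*$ on the coded intervals.
2. *Covering types.* Cover each gap by intervals of length $h/2$ contained in its closure, with consecutive ones overlapping by at least half. Complete each interval, with midpoint $z$, to a cell of size $h/2$ as follows. Put $d=(B-z-1)/2$. The other two midpoints are both $\frac12+d$ if $|d|\ge\frac1{10}$, and are $\frac12+d\pm\frac15$ otherwise. The two added intervals lie in outer gaps. Each of these $O(1/h)$ cells is played by a type whose probability is a small constant times $h^2$, so that their total density is at most $c_0/2$.
3. *Residual types.* Subtract the bids above from the laws $F^*_k$. The remainders satisfy Lemma 3 and vanish on the coded intervals. Apply the lemma to partitions of mesh at most $\delta^2$ that refine the pieces. Each resulting atom is played by a type whose probability is its mass.

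Let $\hat F_k$ be the analogue of $F_k$ for $X^*$. Then $X_k^*\le1$, and
$$|\hat F_k-F_k^*|\le2\delta^2\ \text{ on }(0,1],\qquad \hat F_k(0)\le F_k^*(0).\tag{4}$$
All data are rational, and the construction takes time polynomial in $n$ and $1/\theta$. The reference strategy is used only to define the prior and in the analysis.

### 5.3 PPAD-hardness

**Theorem 3 (Hardness).** *For a sufficiently small inverse-polynomial $\theta$, a $1$-Nash equilibrium of $(A,A')$ can be computed in polynomial time from any $\varepsilon$-BNE of this instance. Hence $\mathrm{Blotto}(\eta)$ is PPAD-hard for every fixed $\eta>0$.*

*Proof sketch.* The game is nearly constant-sum. Together with Lemma 1, this shows that the reference strategies have regret $O^*(\delta^2)$ against any $\varepsilon$-BNE, so the marginals are nearly affine on each piece. A type then has the same marginal return to money on all three battlefields, which we call its *price*. Covering types share a price $\lambda_0$, and the types of row $i$ share a price $\lambda_0+\delta a_i$. The columns give numbers $b_j$ in the same way.

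The prices $b_j$ shift player 1's marginals, and hence change what row $i$ must spend to keep its ranks. By Lemma 4(b), its unspent budget is proportional to $\omega(\sum_jb_j-1)-\theta(Ab)_i$, up to a small term common to all rows and a negligible error. Budget balance forces $a$ and $b$ to be nearly probability vectors supported on best responses. Appendix C gives the full proof. □

**Remark 2 (Source of the hardness).** Battlefield 1 carries $A$ and battlefield 2 carries $A'$. Battlefield 3 cancels both in the constant-sum part of the game. Each matrix is felt only by the player who values its battlefield slightly more.

**Conclusion.** Arbitrarily small independent uncertainty about values makes Borel's game PPAD-complete. The separation of Zhang et al. [2026] therefore holds for the standard Blotto payoff: three learnable one-dimensional marginals describe the opponent exactly, yet equilibrium marginals are PPAD-hard to find.

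**Limitations.** The two players in the reduction have different priors, so the case of identical priors is not settled. Neither is the Tullock payoff. Theorem 2 is proved for three battlefields, and its constant $1.01$ is not optimized.

## A Existence and PPAD membership

*Full proof of Theorem 2.* Put $\rho=1.01$. Scale the budget to a large integer $N$ and allow only integer bids. The resulting Bayesian game is a polymatrix game between types [Howson and Rosenthal, 1974], so finding an exact rational equilibrium is in PPAD [Etessami and Yannakakis, 2010]. Fix one, and put $s_0=N/5000$.

*Step 1 (Corners are unprofitable).* Let $Z(x)=\sum_kG_k(x_k)$, and let $\mu$ be its maximum on the grid. Every type of player 1 earns at least $\mu$, so $\mu\le\rho Z(X)$ almost surely. Player 2 can win $3/2$ battlefields on average by imitating $X$, so she wins at least $3/(2\rho)$ in equilibrium. By (1),
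$$\mu\le\rho\big(3-3/(2\rho)\big)=1.53.$$

Let $\zeta$ be uniform on $[0,1]$. Take $(0,\,1+7\zeta,\,8-7\zeta)/9$ with probability $3/4$ and $(\zeta,\,1+7\zeta,\,8-8\zeta)/9$ otherwise, and permute the coordinates uniformly. The result $W$ has sum 1. Each coordinate has an atom $1/4$ at zero and density $27/32$ on $[0,8/9]$.

Consider bidding $\lceil s_0+(N-4s_0)W_k\rceil$ and spending the remainder arbitrarily. An opposing bid $y$ wins nothing if $y<s_0$, and wins with probability at most $\frac14+0.845\,y/N$ otherwise. With $z=\sum_k\mathbb P(Y_k<s_0)$, this gives $\mu\ge1.405+z/4$. Hence
$$\rho(1+z)\le4.04\mu-4.6662<\mu.\tag{5}$$
An allocation with two bids below $s_0$ earns at most $\rho(1+z)$, so it is never played. The same holds for player 2.

*Step 2 (Near ties contract).* Let $T(s)=\sum_k\mathbb P(|X_k-Y_k|\le s)$. We claim that
$$T(s)\le\tfrac{20}{21}\rho\,T(4s)\qquad\text{for integers }1\le s\le s_0/4.\tag{6}$$
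For a played allocation $x$, let $L_k(x)=\mathbb P(x_k<Y_k\le x_k+s)+\frac12\mathbb P(Y_k=x_k)$. The expectations of $\sum_kL_k$ for the two players add up to $T(s)$.

If $x_l\ge4s$, move $2s$ from battlefield $l$ to each other battlefield. The winning share rises by at least $L_k$ on each $k\ne l$, and falls by at most $\mathbb P(|Y_l-x_l|\le4s)-L_l$ on $l$. Optimality of $x$ gives
$$\sum_kL_k(x)\le\rho\,\mathbb P(|Y_l-x_l|\le4s).$$
Call such a battlefield $l$ *usable*. For any probability weights $m_l(x)$ and $m'_l(y)$ on usable battlefields,
$$T(s)\le\rho\,\mathbb E\sum_l\big(m_l(X)+m'_l(Y)\big)\mathbf 1\{|X_l-Y_l|\le4s\}.$$

Say that an allocation is on *edge $k$* if its $k$th bid is below $4s$. By Step 1, a played allocation is on at most one edge. Allocations on no edge use the weights $7/21$. The others fall into six classes (player, edge). Two classes with different players and different edges have exactly one usable battlefield in common, which we call their *link*. The six links form a cycle.

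Let $f_k,f'_k$ be the two players' edge probabilities, and let $\pi=\sum_kf_kf'_k$. Since $(f_1f_2')(f_2f_1')=(f_1f_1')(f_2f_2')$, some linked pair of classes occurs with probability at most $\pi/2$. Number the classes $1,\dots,6$ around the cycle so that this pair is $(6,1)$. Class $r$ puts weight $(7+r)/21$ on its link to the next class and $(14-r)/21$ on its link to the previous one.

Every weight is at most $13/21$. The combined weight $m_l+m'_l$ is at most $20/21$ on every battlefield, except in two cases.

- For the pair $(6,1)$, it exceeds $20/21$ by $6/21$ on the link.
- When both allocations are on edge $k$, it may exceed $20/21$ by up to $6/21$ on each other battlefield. But battlefield $k$ is then a near tie of weight zero, which leaves a net saving of at least $8/21$.

The second case has probability $\pi$, so it pays for the first. This proves (6). Since $20\rho/21<1$, iteration gives absolute constants $C,c>0$ with $T(s)\le C(s/N)^c$ for all $s\ge1$.

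*Step 3 (Leaving the grid).* Fix an integer $J\ge1$, and take $N$ with $s_0\ge10J^2$. Some $b\in\{3J,6J,\dots,3J^2\}$ satisfies
$$\sum_k\big[\mathbb P(|X_k-b|\le J)+\mathbb P(|Y_k-b|\le J)\big]\le6/J.$$
Call a bid *high* if it exceeds $b$. Played allocations have at least two high bids. Perturb each high bid by a uniform element of $\{-J,\dots,J\}$, keeping the sum fixed. To do so, draw $i$ uniformly from this set. For two high bids add $(i,-i)$. For three, add $(i,\,i+J,\,-2i-J)$ if $i\le0$ and $(i,\,i-J-1,\,J+1-2i)$ otherwise. Write $\tilde X,\tilde Y$ for the perturbed allocations. Each player's expected payoff changes by at most $\rho T(2J)$.

Now let $x$ be a real deviation against $\tilde Y$. If two of its bids are below $s_0-J$, it earns less than $\mu$ by (5). Otherwise two bids are at least $s_0-J$, and we may assume $x_1$ is one of them. Replace $x_k$ by $\lfloor x_k\rfloor+1$ for $k=2,3$, and lower $x_1$ by at most two to compensate. This costs $O(1/J)$, because the atoms of $\tilde Y_1$ above $b$ have mass at most $1/(2J+1)$.

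So assume that $x$ is on the grid and has two high bids, and let $\tilde x$ be its perturbation. If $x_k$ and $Y_k$ are both high, or neither is, then $x_k-\tilde Y_k$ and $\tilde x_k-Y_k$ have the same conditional law. Otherwise they have the same sign unless $|Y_k-b|\le J$. Hence $x$ earns against $\tilde Y$ at most $O(1/J)$ more than the grid deviation $\tilde x$ earns against $Y$.

Both regrets are therefore $O(1/J+(J/N)^c)$. Polynomials $J$ and $N$ in $1/\varepsilon$ make this at most $\varepsilon$, which proves membership.

*Step 4 (Exact equilibrium).* Rescale to budget 1 and let $J\to\infty$. Pass to a subsequence along which every type's perturbed strategy converges weakly and its grid payoff converges. By Step 2 the limit has no ties, so expected payoffs converge. It remains to show that no deviation $x$ earns a type more than the limit of its grid payoffs.

If $x$ avoids the atoms of the opponent's limit marginals, this follows from Step 3 and weak convergence. If two bids of $x$ are below $1/5000$, it follows from (5) and the portmanteau theorem. Otherwise two bids are positive, say $x_1$ and $x_2$. The points $x+(d,-2d,d)$ and $x+(-2d,d,d)$ avoid the atoms for all but countably many $d$. As $d\downarrow0$, their average payoff tends to at least that of $x$. □

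## B Battlefield marginal geometry

*Proof of Lemma 1.* Translate and scale so that the midpoints and $u$ are zero and $h=2$. Put $g(x)=-\sum_kf_k(x_k)$, which is nonnegative on the plane. Its mean under the play of the cell is $r$. That law has density bounded below on an ellipse, which is the disc $|x|^2\le3/2$ when all lengths equal 2 and always contains the disc $|x|^2\le1.45$. So $g$ has integral $O(r)$ over the latter disc.

Fix $p=(p_1,-p_1/2,-p_1/2)$ with $|p_1|\le0.9$, and a smooth probability density $\kappa$ supported in $[-0.01,0.01]$. For $|x|\le0.01$, define
$$\tilde f(x)=-\iint\big[f_2(p_2+s+t)+f_3(p_3-x-s-t)\big]\kappa(s)\kappa(t)\,ds\,dt.$$
The difference $\tilde f(x)-f_1(p_1+x)$ is an average of values of $g$ inside the disc, so its $L^1$ norm is $O(r)$. Since $\int\kappa'=0$,
$$\begin{aligned}\tilde f''(x)&=-\iint f_3(p_3-x-s-t)\,\kappa'(s)\kappa'(t)\,ds\,dt\\&=\iint g(p_1+x+s,\ p_2+t,\ p_3-x-s-t)\,\kappa'(s)\kappa'(t)\,ds\,dt=O(r).\end{aligned}$$
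Thus $f_1$ is within $O(r)$ of an affine function in $L^1$ near $p_1$. Patching a bounded number of overlapping intervals gives an affine $\ell_1$ with $\int_{-0.9}^{0.9}|f_1-\ell_1|=O(r)$. Obtain $\ell_2$ and $\ell_3$ in the same way.

The affine function $\sum_k\ell_k(x_k)$ has $L^1$ norm $O(r)$ near the origin of the plane. After changing coefficients by $O(r)$, we may assume that it vanishes on the plane, so the three slopes are equal.

For $x_1\in D$ with $|x_1|\le1.51$, average the hypothesis over the points $(x_1,\,-x_1/2+s,\,-x_1/2-s)$ with $|s|\le0.1$. This gives $f_1(x_1)\le\ell_1(x_1)+C'r$, and likewise for $k=2,3$. Finally, the nonnegative functions $\ell_k+C'r-f_k$ have averages over the $I_k$ that sum to $(3C'+1)r$. □

*Proof of Lemma 3.* Use one nonnegative variable for each triple of parts whose product meets the plane. By Farkas' lemma, it suffices to show that $\sum_k\int f_k\,d\nu_k\le0$ for all step functions $f_k$ on $[0,1]$ with $\sum_kf_k(x_k)\le0$ on the plane.

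Divide $[0,2B/3]$ into nine equal slots labelled $-4,\dots,4$. Labels that sum to zero define a cell. Choose uniformly from the list
$$(1,2,-3),\quad(1,3,-4),\quad(1,3,-4),\quad(2,2,-4),$$
apply a random permutation and a random global sign, and play the resulting cell. Each marginal is uniform on the eight noncentral slots. Let $-r\le0$ be the mean of $\sum_kf_k$ under this mixture. Lemma 1 applies to each of the cells with error $O(r)$.

These cells are connected through shared slots, so all their slopes agree up to $O(r)$. By Lemma 2, each $f_k$ has one affine approximation on the four negative slots and one on the four positive slots. The cells $(1,2,-3)$ and $(3,-1,-2)$ differ in sign only on battlefield 2. Hence the two approximations of $f_2$ agree up to $O(r)$, and the same holds for $f_1$ and $f_3$.

Subtract affine functions whose sum vanishes on the plane. This changes neither the hypothesis, nor $r$, nor the claim. Now each $f_k$ has $L^1$ norm $O(r)$ on the eight slots. Also $f_k\le O(r)$ on these slots and, for small $c_0$, on $[2B/3,1]$. The upper bound extends to the central slot: fix a bid there and average the hypothesis over a second bid lying two to three slot lengths above $B/3$. So $f_k\le C''r$ on $[0,1]$, with $C''$ absolute.

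Repeat the mixture inside the central slot, then inside its central slot, and so on. Stop at a central interval of length $O(c_0)$ that still contains the window, and let $H$ be the rest of $[0,2B/3]$. The first layer contributes at most $-r/2$ to $\sum_k\int_Hf_k$, and the later layers contribute at most zero. The measure $\nu_k-(1-c_0)\mathrm{Leb}|_H$ is nonnegative and has mass $O(c_0)$. Hence
$$\sum_k\int f_k\,d\nu_k\le-(1-c_0)r/2+O(c_0)\,C''r\le0$$
when $c_0$ is small enough. □

## C PPAD-hardness

*Full proof of Theorem 3.* Fix an $\varepsilon$-BNE $(X,Y)$. Draw $X$ and $X^*$ from the same type $t$, and likewise $Y$ and $Y^*$. Every statement below has a mirror image for the other player, which we use freely.

Let $R$ be $\mathbb E[u_t-U_t(X^*)]$ plus the same quantity for player 2. Put
$$\Omega=\sum_k\mathbb E\big[(X_k-1)_++(Y_k-1)_+\big],\qquad\Delta=\delta+\sqrt{R+\Omega}.$$
Both $R$ and $\Omega$ are bounded by absolute constants. Since $\sum_kY_k=B$,
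$$0\le\sum_k\int_0^1(G_k-G_k^0)\le\Omega.\tag{7}$$

*Step 1 (Prices).* A coded or covering type has probability at least a constant times $h^2$. So Lemma 1 applies to its cell with $f_k=v_k^tG_k$, $u=u_t$ and $r\lesssim R$. Call the common slope its *price*. Dividing by $v^t_k$ gives an affine approximation to $G_k$ on each of its intervals.

The covering intervals of a gap overlap, so they give one affine approximation on the whole gap. Two covering types that use the same gap have the same value there, and hence the same price up to $O^*(R)$. Every covering type uses an outer gap. The three types that cover the point 0 use the outer gaps (left, right, right) and its permutations, which connect all six. Thus all covering types have price $\lambda_0+O^*(R)$ for some $|\lambda_0|\lesssim1$.

Each step in the cycle of row $i$ passes from an interval to one that abuts it on the right and carries the same value. By Lemma 2, the price rises by at most $O^*(R)$ per step. Since the cycle closes, all types of row $i$ have price $\lambda_i+O^*(R)$ for some $\lambda_i$.

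Each piece $P$ of battlefield $k$ therefore has an affine function $\ell_P$ such that $\int_P|G_k-\ell_P|\lesssim R$ and $G_k\le\ell_P+O^*(R)$ within $h/8$ of $P$. We take its slope to be exactly $\lambda_i/V_k$ if $P\subseteq S_{ik}$, and $\lambda_0/V_k$ if $P$ is a gap. For consecutive pieces $P<\tilde P$ meeting at $q$, Lemma 2 gives
$$\ell_{\tilde P}\le\ell_P+O^*(R)\text{ on }[q+\tfrac h{16},B],\qquad\ell_P\le\ell_{\tilde P}+O^*(R)\text{ on }[0,q-\tfrac h{16}].\tag{8}$$
The label $e_k$ rises by two at the left end of a component of $S_{ik}$ and does not change at its right end. The slope bound of Lemma 2 at these two ends gives
$$-O^*(R)\le\lambda_i-\lambda_0\le2\delta\lambda_0+O^*(R+\delta^2).\tag{9}$$
Put $\bar G_k=\min_P\ell_P$. Pieces have length at least $h/2$, so chaining (8) extends each local upper bound to all of $[0,1+h/8]$. Hence
$$G_k\le\bar G_k+O^*(R)\text{ on }[0,1+\tfrac h8],\qquad\int_0^1|G_k-\bar G_k|\lesssim R.\tag{10}$$

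*Step 2 (Distance from the base game).* By (9), all slopes of $\bar G_k$ equal $\lambda_0/v_k+O^*(\delta+R)$. Let $c=\bar G_k(1)-1$. If $c>0$, then $G_k\le1$ and the integral bound in (10) give $c^2\lesssim R$. If $c<0$, then $\int_1^B(1-G_k)\le\Omega$ and the pointwise bound give $c^2\lesssim\Omega+R^2$. So
$$\bar G_k(x)-G_k^0(x)=(\lambda_0-1)(x-1)/v_k+O^*(\Delta).$$
Now (7) yields $|\lambda_0-1|\lesssim\Delta$. Therefore
$$\bar G_k-G_k^0\ \text{ has supremum norm and Lipschitz constant }O^*(\Delta)\text{ on }[0,B].\tag{11}$$
By the mirror statement and (4), the laws of $X_k$ and $X^*_k$ are within Wasserstein distance $O^*(\Delta)$ of the law $F^0_k$.

*Step 3 (The constant-sum estimate).* We show that $\Delta\lesssim\delta$. By the equilibrium condition, $R-2\varepsilon$ is at most $\mathbb E[U_t(X)-U_t(X^*)]$ plus its mirror image. Split this sum into three parts according to
$$v_k^t=1+(v_k-1)+d^t_k,\qquad 0\le d_k^t\lesssim\delta.$$
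Write $\bar X_k=\min\{X_k,1\}$ and $\bar Y_k=\min\{Y_k,1\}$.

By (1), the unit weights of both players together contribute $\sum_k\mathbb E[\hat F_k(Y_k)+\hat G_k(X_k)]-3$. By (2) and (4),
$$\sum_k\hat F_k(Y_k)\le\sum_k\bar Y_k+\theta(1-\bar Y_2)+\delta\xi(Y_3)+6\delta^2.$$
Since $\int\xi=0$, Step 2 gives $|\mathbb E\,\xi(Y_3)|\lesssim\Delta$. Also $\sum_k\mathbb E[\bar X_k+\bar Y_k]=3-\theta-\Omega$. So the first part is at most
$$-\Omega+\theta(\tfrac12-\mathbb E\bar X_1)+\theta(\tfrac12-\mathbb E\bar Y_2)+O^*(\delta\Delta).$$

For player 1, the second part is $\frac\theta{1-\theta}\mathbb E[G_1(X_1)-G_1(X^*_1)]$. We have $\mathbb P(X_1>1+h/8)\lesssim\Omega$, so (10) gives $\mathbb E\,G_1(X_1)\le\mathbb E\,\bar G_1(X_1)+O^*(\Delta^2)$. By (1), (4) and (10), $\mathbb E\,G_1(X_1^*)\ge\int_0^1\bar G_1-O^*(\Delta^2)$. By (11) and the Wasserstein bound, replacing $\bar G_1$ with $G^0_1$ changes $\mathbb E\,\bar G_1(X_1)-\int_0^1\bar G_1$ by $O^*(\Delta^2)$. As $G^0_1$ has slope $1-\theta$, the second part is at most
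$$\theta(\mathbb E\bar X_1-\tfrac12)+O^*(\theta\Delta^2).$$
This and its mirror image cancel the two linear terms of the first part.

In the third part we replace $G_k$ with $G^0_k$. We have $G_k\le G_k^0+O^*(\Delta)$ everywhere. The function $(G_k^0-G_k)_+$ has variation at most 2 and integral $O^*(\Delta)$ on $[0,1]$. By (4), its expectation at $X_k^*$ on the event $X_k^*>0$ is $O^*(\Delta)$. When $X_k^*=0$ we have $d_k^t=0$. So the third part for player 1 is at most
$$\sum_kv_k^{-1}\,\mathbb E\big[d_k^t(X_k-X_k^*)\big]+O^*(\delta\Delta).$$
The function $\Phi_k(x)=\int_0^x(V_k-v_k)$ is convex and $O^*(\delta)$-Lipschitz, and $d^t_k$ is a subgradient at $X_k^*$. Each expectation above is therefore at most $\mathbb E[\Phi_k(X_k)-\Phi_k(X_k^*)]\lesssim\delta\Delta$.

Adding the three parts gives $\Delta^2\lesssim\theta\Delta^2+\delta\Delta$. For small $\theta$, it follows that
$$\Delta\lesssim\delta,\qquad R+\Omega\lesssim\delta^2.\tag{12}$$

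*Step 4 (First-order form).* By (11) and (12), $\bar G_k\ge1$ beyond $1+h/8$. So the pointwise bound in (10) holds on all of $[0,B]$. Averaging the monotone function $F_k$ over intervals of length $\delta$ also gives
$$|F_k-F_k^0|\lesssim\delta\quad\text{on }[\tfrac14,\tfrac34].\tag{13}$$

Define $a_i=(\lambda_i-\lambda_0)/\delta$, and define $b_j$ in the same way from player 2's prices. By (9), these numbers lie in $[-O^*(\delta),\,2+O^*(\delta)]$. The slope of $v_k\ell_P$ is $\lambda_0+\delta(\sum_ia_i\mathbf 1_{S_{ik}}-e_k)+O^*(\delta^2)$, evaluated on $P$. By the last bound of Lemma 2, consecutive functions $\ell_P$ differ by $O^*(\delta^{3/2})$ at their common endpoint. We record the mirror conclusion. Up to an error $O^*(\delta^{3/2})$ in $L^1[0,1]$,
$$w_k(F_k-F^0_k)=\delta\psi_k,\qquad\psi_k(x)=\beta_k+\beta_0x-E'_k(x)+\sum_jb_j\,|S'_{jk}\cap[0,x]|,\tag{14}$$
for some constants $\beta_0,\dots,\beta_3$ of size $O^*(1)$.

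*Step 5 (Types sort at kinks).* Let $\mathrm{reg}=u_t-U_t(X)\ge0$, so that $\mathbb E\,\mathrm{reg}\le\delta^3$. Let $P_1,P_2,P_3$ be the pieces of $t$. The three functions $v_k^t\ell_{P_k}$ have equal slopes, so their sum is a constant $\bar u_t$ on the budget plane.

The box $P_1\times P_2\times P_3$ contains a cell of size $h^2/10$. Indeed, since $1/h$ is odd, every endpoint of a piece is $\frac12+h(j+\frac12)+O(\theta)$ for an integer $j$. Every corner of the box thus has coordinate sum at least $h/3$ away from $B$. The box meets the plane, so its main diagonal crosses the plane at distance at least $h^2/18$ from every face.

Playing this cell shows that $u_t\ge\bar u_t-O^*(\delta^2)$. Hence $\sum_kv^t_k(\ell_{P_k}-G_k)(X_k)\le\mathrm{reg}+O^*(\delta^2)$. Each summand is at least $-O^*(\delta^2)$ by (10), so
$$\ell_{P_k}(X_k)-G_k(X_k)\le\mathrm{reg}+O^*(\delta^2).\tag{15}$$

Let $q$ be an end of a component of $S_{ik}$, with adjacent pieces $P<\tilde P$. Define the *overshoot* $o_q$ to be $(X_k-q)_+$ if $P_k$ lies left of $q$, and $(q-X_k)_+$ otherwise. Let $\kappa$ be the slope of $\ell_P-\ell_{\tilde P}$. Up to $O^*(\delta^2)$, the quantity $v_k\kappa$ equals $\delta a_i$ at a right end and $\delta(2-a_i)$ at a left end. We claim that
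$$\kappa\ge\theta\delta/2\quad\Longrightarrow\quad\mathbb E\,o_q\lesssim\delta\theta^2.\tag{16}$$

Let $\tilde q$ be the point where $\ell_P=\ell_{\tilde P}$. By Step 4, $|\tilde q-q|\lesssim\delta^{3/2}/\kappa\lesssim\theta$, so $|\tilde q-q|<h/4$. Suppose that $P_k$ lies left of $q$ and $X_k>\tilde q$. Then (8), (10) and (15) give
$$\kappa(X_k-\tilde q)=\ell_P(X_k)-\ell_{\tilde P}(X_k)\le\ell_{P_k}(X_k)-G_k(X_k)+O^*(\delta^2)\le\mathrm{reg}+O^*(\delta^2).$$
The symmetric bound holds when $P_k$ lies right of $q$.

With probability at least $1-\delta$ we have $\mathrm{reg}\le\delta^2$. On that event, each type bids on its own side of $\tilde q$, up to a distance $O^*(\delta/\theta)$. The types left of $q$ have total probability $F_k^*(q)$, so (13) improves the estimate to $|\tilde q-q|\lesssim\delta/\theta$. Thus $o_q\lesssim(\mathrm{reg}+\delta^2)/(\theta\delta)$. For a suitable $d$ with $\delta\le d\lesssim\delta/\theta$, this implies
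$$o_q\le d\,\mathbf 1\{|X_k-q|\le d\}+O^*\big(\mathrm{reg}/(\theta\delta)\big).$$
By (13), the event has probability $O^*(d)$. So $\mathbb E\,o_q\lesssim\delta^2/\theta^2=\delta\theta^2$, which proves (16).

*Step 6 (Budget balance).* Fix a row $i$ and let $\chi_k(x)=|S_{ik}\cap[0,x]|$. On the three pieces of any type, $\chi_1,\chi_2,\chi_3$ have the same slope: one for the coded types of row $i$, and zero for all others. Since $X$ and $X^*$ spend the same budget, only the changes of slope contribute to the following difference:
$$\sum_k\big[\chi_k(X_k)-\chi_k(X_k^*)\big]=\sum_{q\text{ left end}}o_q-\sum_{q\text{ right end}}o_q.$$
The sums run over the components of $S_{i1},S_{i2},S_{i3}$. The expectation of the left side is $-\delta s_i$, where
$$s_i=\frac1\delta\sum_k\int_{S_{ik}}(F_k-\hat F_k).$$
Overshoots are nonnegative, so (16) gives
$$a_i\ge\theta\ \Rightarrow\ s_i\le O^*(\theta^2),\qquad a_i\le2-\theta\ \Rightarrow\ s_i\ge-O^*(\theta^2).\tag{17}$$
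The same implications relate $b_j$ to the mirror quantity $s'_j$.

*Step 7 (The bimatrix game appears).* Insert (14) and (4) into $s_i$. Row $i$ has $M$ cells, with lengths $w_kh$ and midpoints summing to $B$. The column intervals have lengths $v_kh$ and are disjoint from the row intervals. Since $\sqrt\delta=\theta^2$,
$$s_i=Mh\Big(\sum_{k=1}^3\beta_k+\beta_0B-\sum_k\operatorname{avg}_{S_{ik}}E'_k-\xi_i\Big)+h^2\sum_jb_j\sum_kv_kN_k(i,j)+O^*(\theta^2).$$
The mirror image of (7), together with (12) and (14), gives $\sum_k\int_0^1\psi_k=O^*(\theta)$. Each column satisfies $\sum_k\int_{S'_{jk}}(1-y)\,dy=\frac32Mh+O^*(\theta)$. Hence
$$\sum_{k=1}^3\beta_k+\beta_0B=\sum_k\int_0^1E'_k-\tfrac32Mh\sum_jb_j+O^*(\theta),$$
and this error does not depend on $i$. Substituting (3) and Lemma 4(b) gives
$$s_i=\Lambda-\frac{h^2\theta}{1-\theta}(Ab)_i+O^*(\theta^2),\qquad\Lambda=h^2\omega\Big(\sum_jb_j-1\Big)+O^*(\theta),\tag{18}$$
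where $\Lambda$ is the same for all rows. For player 2 the counts are $M^2-N_k(i,j)$ and the weights are $w_k$. With $\Lambda'$ the same for all columns, we obtain
$$s'_j=\Lambda'-\frac{h^2\theta}{1-\theta}(a^{\top}A')_j+O^*(\theta^2),\qquad\Lambda'=-h^2\omega\Big(\sum_ia_i-1\Big)+O^*(\theta).\tag{19}$$

*Step 8 (Decoding).* Call a sum *high* if it exceeds $1+\sqrt\theta$, and *low* if it is below $1-\sqrt\theta$. For small $\theta$, (17)–(19) give four implications.

- If $\sum_jb_j$ is high, then every $a_i<\theta$, so $\sum_ia_i$ is low.
- If $\sum_ia_i$ is low, then every $b_j<\theta$, so $\sum_jb_j$ is low.
- If $\sum_jb_j$ is low, then every $a_i>2-\theta$, so $\sum_ia_i$ is high.
- If $\sum_ia_i$ is high, then every $b_j>2-\theta$, so $\sum_jb_j$ is high.

Each case leads to its opposite, so both sums are within $\sqrt\theta$ of 1. In particular, every $a_i\le2-\theta$. By (17) and (18), each row with $a_i\ge\theta$ satisfies
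$$(Ab)_i\ge\max_{i'}(Ab)_{i'}-O^*(\theta).$$
Likewise, each column with $b_j\ge\theta$ maximizes $(a^\top A')_j$ up to $O^*(\theta)$.

Finally, the slope of $\ell_P$ equals $4|P|^{-2}$ times the difference between the integrals of $G_k$ over the right and left halves of $P$, up to $O^*(\delta^2)$. So $a$ and $b$ can be computed from the equilibrium to within $O^*(\delta)$ in polynomial time. Taking positive parts and normalizing gives an $O^*(\sqrt\theta)$-Nash equilibrium of $(A,A')$.

Every smallness condition above requires only that $\theta$ lie below a fixed inverse polynomial in $n$. Choose $\theta\le\eta/2$ that meets these conditions and makes the final error at most 1. □
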